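# Logarithmic-Regret Quantum Learning for Zero-Sum Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ji, Li, and Wang showed that two quantum learners can play an $m\times n$ zero-sum game for $T$ rounds with total regret $O(\log(mn))$, in time $\widetilde O(T^{1.5}\sqrt{m+n})$ per round. We give a short proof whose only quantum subroutines are amplitude estimation and amplitude amplification. Two observations shorten the underlying Gibbs sampler. A fixed partition into $k$ blocks replaces $k$-maximum finding, and one comparison with a random threshold replaces polynomial approximation and singular value transformation. The regret bound follows from a single telescoping sum. The proof needs only bounded entries, where the original theorem assumes a bounded operator norm.

## 1. Introduction

An equilibrium of a zero-sum game can be found by letting two learning algorithms play against each other. The cost depends on how fast their regret grows and on how long each round takes.

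**Zero-Sum Games.** A matrix $\mathbf A\in[-1,1]^{m\times n}$ defines the problem $\min_{x\in\Delta_m}\max_{y\in\Delta_n}x^\top\mathbf Ay$ over probability vectors. A pair $(x,y)$ is an *$\varepsilon$-approximate Nash equilibrium* if
$$\max_j(\mathbf A^\top x)_j-\min_i(\mathbf Ay)_i\le\varepsilon .$$

**Online Learning.** Multiplicative weights give regret $\widetilde O(\sqrt T)$, even when each round uses only one sampled action per player [GK95]. Polylogarithmic regret in self-play was obtained in [DDK15]. It is also achieved by *optimistic* multiplicative weights, which count the latest loss twice [RS13, SALS15].

**Quantum Computing and Learning.** Quantum solvers with dimension dependence $\sqrt{m+n}$ appeared in [LCW19, vAG19]. A dynamic Gibbs sampler lowered their time to $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5}+1/\varepsilon^3)$ [BGJ+23]. Gao, Ji, Li, and Wang [GJLW23] combined this dimension dependence with logarithmic regret. A different tradeoff, with $\widetilde O((m+n)/\varepsilon^{4/3})$ queries, was recently given in [SJLM26].

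Much of the work in [GJLW23] goes into drawing $k$ Gibbs samples from scores that can only be estimated. Their sampler first locates the $k$ largest scores, using a consistent version of amplitude estimation. It then applies the exponential function by quantum singular value transformation (QSVT) [GSLW19]. Gao, Ji, and Wang later reported an error in the consistent estimation step and repaired it with an algorithm for approximate $k$-minimum finding [GJW24, Remark 1.2]. Table 1 compares the ingredients of these proofs with ours.

*Table 1: Ingredients of quantum learning algorithms for zero-sum games.*

| Approach | Regret | Proposal distribution | Exponential weights |
|---|---|---|---|
| [BGJ+23] | $\widetilde O(\sqrt T)$ | Hint vector and normalization, maintained across rounds | Block-encodings, polynomial approximation, QSVT |
| [GJLW23] with [GJW24] | $O(\log(mn))$ | Approximate $k$-maximum finding | Block-encodings, polynomial approximation, QSVT |
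| This paper | $O(\log(mn))$ | Binary search for each fixed block | One comparison with a random threshold |

### 1.1. Main Result

We prove the following form of [GJLW23, Theorem 1.1], in the same input and memory model.

**Theorem 1.1** (Logarithmic total regret). *Let $\mathbf A\in[-1,1]^{m\times n}$, $T\ge1$, and $\delta\in(0,1)$. There is a quantum online algorithm whose total regret after $T$ rounds is at most $8\log(mn)+11$ with probability at least $1-\delta$. Every round takes time $\widetilde O(T^{1.5}\sqrt{m+n})$ in the worst case and produces classical strategies.*

The dependence of the time on $1/\delta$ is polylogarithmic. The original statement assumes $T\le\widetilde O(m+n)$ and $\|\mathbf A\|\le1$ in operator norm. The latter implies $|A_{i,j}|\le1$, so Theorem 1.1 contains that statement. Averaging the strategies over $T=\lceil(8\log(mn)+11)/\varepsilon\rceil$ rounds gives the usual consequence.

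**Corollary 1.2** (Approximate equilibria). *An $\varepsilon$-approximate Nash equilibrium of $\mathbf A\in[-1,1]^{m\times n}$ can be computed with probability at least $1-\delta$ in quantum time $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5})$.*

### 1.2. Our Techniques

We keep the learning rule of [GJLW23] and replace its analysis and its sampler.

**A Pathwise Regret Bound.** We track the logarithm of the product of the two players' partition functions, the potential used in [GK95, vAG19]. Its increments telescope by an identity familiar from optimistic methods [MT20, KLL22]. The result holds for every outcome of the sampling, and the two noise terms in it are bounded by standard concentration inequalities.

**Fixed Blocks.** We must draw $k$ indices from $[N]$ with probabilities proportional to $e^{u_i}$. Cut $[N]$ into $k$ blocks of size $N/k$, and bound each weight by the largest weight in its block. These bounds sum to
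$$\frac Nk\sum_{B}\max_{i\in B}e^{u_i}\le\frac Nk\sum_i e^{u_i}.$$
Rejection sampling under them therefore succeeds with probability at least $k/N$. With amplitude amplification, $k$ samples cost $O(\sqrt{Nk})$ trials. Only the *value* of each block maximum is needed, to constant additive error, so no noisy scores have to be ranked.

**A Random Threshold.** To test whether $u_i$ exceeds $\theta$, we apply amplitude estimation to a coin whose bias is proportional to $u_i-\theta$. The test is unreliable near the threshold, but it accepts with probability $F(u_i-\theta)$ for one fixed function $F$. Now take $\theta=c-S$, where $c\ge u_i$ and $S$ is exponentially distributed. By memorylessness, the test accepts with probability
$$e^{u_i-c}\,\mathbb E[F(S)]$$
up to a negligible error. The factor $\mathbb E[F(S)]$ is the same for every $i$ and cancels on normalization. A test of constant resolution thus gives Gibbs samples of high accuracy.

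The scheme of building one envelope and amplifying $k$ times is due to Hamoudi [Ham22], following [Gro00, HRRS19]. For $k=1$ our envelope is that of [vAG19]. Piecewise constant envelopes and exponential rejection thresholds are classical devices [Dev86]. Other ways to remove bias caused by noisy energies appear in [CD99, SGC26], and random shifts are used to remove bias from phase estimation in [vACGN23]. Our contribution is to show that fixed blocks and a shift-invariant test suffice for the whole sampler.

## 2. Preliminaries

### 2.1. General Mathematical Notations

We write $[N]=\{1,\dots,N\}$, $e_i$ for a standard basis vector, and $d_{\rm TV}$ for total variation distance. Logarithms are natural. The notation $\widetilde O$ hides factors polylogarithmic in all size parameters and inverse error parameters. The *Gibbs distribution* of $u\in\mathbb R^N$ is $G(u)_i=e^{u_i}/\sum_je^{u_j}$.

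We use two textbook inequalities.

- *Pinsker:* $\mathrm{KL}(p\|q)\ge\frac12\|p-q\|_1^2$ for distributions $p,q$.
- *Azuma–Hoeffding:* if the $j$-th term of a martingale difference sequence lies, given the past, in an interval of length $l_j$, then the sum exceeds $s>0$ with probability at most $\exp(-2s^2/\sum_jl_j^2)$.

### 2.2. Online Learning in Games

In round $t$ the players choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$, each having seen only the opponent's earlier choices. The row player then pays $x_t^\top\mathbf Ay_t$. A player's regret is the amount that the best fixed action in hindsight would have gained. The payments cancel in the sum of the two regrets, so the *total regret* is
$$\mathrm{Reg}(T)=\max_i\sum_{t=1}^T(-\mathbf Ay_t)_i+\max_j\sum_{t=1}^T(\mathbf A^\top x_t)_j. \tag{1}$$
Hence the average strategies form a $(\mathrm{Reg}(T)/T)$-approximate Nash equilibrium.

### 2.3. Quantum Computing

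As in [GJLW23], we have an oracle $|i,j,0\rangle\mapsto|i,j,A_{i,j}\rangle$ and a classical-write, quantum-read memory (QRAM). Time counts oracle calls, memory accesses, one- and two-qubit gates, and classical operations. Entries are fixed-point numbers with $\widetilde O(1)$ bits. This is harmless, since rounding entries to within $1/T$ changes (1) by at most $2$.

A *trial* is a measurement-free circuit with an output register and a flag qubit. It *accepts* when the flag reads $1$. A randomized procedure, which may itself call trials, becomes a trial if we make its random choices by uniform superpositions, compute reversibly, and keep all work registers. This preserves its probabilities and, up to logarithmic factors, its time.

The next theorem is the only result on quantum algorithms that we import.

**Theorem 2.1** (Amplitude estimation and amplification [BHMT02]). *Let $U$ be a trial of time $\tau$ and acceptance probability $a$, and let $\eta\in(0,1/2)$.*

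*(a) For $\gamma\in(0,1)$, a measurement-free circuit of time $\widetilde O(\tau/\gamma)$ outputs a number within $\gamma$ of $\sqrt a$ with probability at least $1-\eta$. For fixed $\gamma$ and $\eta$, its output distribution depends on $U$ only through $a$.*

*(b) Given $a_0>0$, an algorithm of worst-case time $\widetilde O(\tau/\sqrt{a_0})$ either reports failure or samples the output of $U$ conditioned on acceptance. If $a\ge a_0$, it fails with probability at most $\eta$.*

Part (a) takes the median of $O(\log(1/\eta))$ runs of the estimator in [BHMT02, Theorem 11 and the proof of Theorem 12]. Its dependence on $a$ is explicit. Write $a=\sin^2\alpha$ and let $Q$ be the least power of two above $\pi/\gamma$. One run is distributed as $\sin(\pi y/Q)$, where $y\in\{0,\dots,Q-1\}$ has probability
$$\Big|\frac1Q\sum_{j=0}^{Q-1}e^{2\mathrm ij(\alpha-\pi y/Q)}\Big|^2 .$$
Part (b) is [BHMT02, Theorem 3], stopped after $O(1/\sqrt{a_0})$ calls and repeated $O(\log(1/\eta))$ times. The conditional distribution is exact because Grover iterations only rescale the accepting component.

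## 3. Sample-Based Optimistic Multiplicative Weight Update

Algorithm 1 is the rule of [GJLW23] with learning rate $1/8$ and a free batch size $k$.

> **Algorithm 1: Sample-based optimistic multiplicative weights**
>
> Set $x_0=0$ and $y_0=0$. For $t=1,\dots,T$:
>
> 1. The row player draws $k$ independent samples from $G\big(-\tfrac18\mathbf A(\sum_{s<t}y_s+y_{t-1})\big)$ and plays their empirical distribution $x_t$.
> 2. The column player independently draws $k$ independent samples from $G\big(\tfrac18\mathbf A^\top(\sum_{s<t}x_s+x_{t-1})\big)$ and plays their empirical distribution $y_t$.

**Theorem 3.1** (Regret with exact samples). *For every $r>0$, with probability at least $1-3T(m+n)e^{-rk/T}$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le8\log(mn)+5+2r+4\sqrt r .$$

The proof is in Appendix A.1. Theorem 1.1 follows by taking $r=1$ and $k=\widetilde O(T)$ and using the sampler of the next section (see Appendix A.2).

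*Remark 3.2.* The batch size in [GJLW23] is $k=T$. For this choice and $T\le\widetilde O(m+n)$, taking $r=\log(3T(m+n)/\delta)$ gives regret $O(\log(mn/\delta))$ with probability at least $1-\delta$.

## 4. Quantum Multi-Gibbs Sampling by Random Thresholds

Each score in Algorithm 1 is an average of scaled matrix entries. We therefore consider a table $X\in[-\beta,\beta]^{N\times L}$, where $\beta\ge1$ is an integer, and its row means
$$u_i=\frac1L\sum_{\ell=1}^LX_{i,\ell}.$$
The entries have $f=\widetilde O(1)$ fractional bits and can be read coherently in time $\widetilde O(1)$. Given a sample count $k\ge1$ and an error $\delta\in(0,1)$, set
$$b=\lceil N/k\rceil,\qquad \eta=\frac{\delta}{200\,kb\beta},\qquad D=\lceil\log(2/\eta)\rceil,\qquad h=\frac{2^{-f}}L .$$
The grid $h\mathbb Z$ contains all integers, all entries of $X$, and all the $u_i$. Let $S$ be the geometric random variable on $\{0,h,2h,\dots\}$ with $\Pr[S\ge s]=e^{-s}$ at each of these points.

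The sampler reads $X$ only through the following test.

**Lemma 4.1** (Shift-invariant comparison). *There are a trial $\mathsf{Compare}(i,\theta)$ of time $\widetilde O(\beta)$ and a function $F\colon\mathbb R\to[0,1]$ such that:*

- *$\mathsf{Compare}(i,\theta)$ accepts with probability exactly $F(u_i-\theta)$, for all $i\in[N]$ and all $\theta\in h\mathbb Z$ with $|\theta|\le\beta+D$;*
- *$F(s)\le\eta$ for $s\le0$, and $F(s)\ge1-\eta$ for $s\ge1$.*

> **Algorithm 2: Multi-Gibbs sampling**
>
> 1. Cut $[N]$ into consecutive blocks of size $b$, the last possibly shorter. There are at most $k$ blocks.
> 2. For each block $B$, find by binary search an integer $c_B$ with $c_B-2<\max_{i\in B}u_i<c_B$. Write $c_i=c_B$ for $i\in B$.
> 3. Let $U$ be the following trial. Draw $i\sim G(c)$ and $S$ independently, output $i$, and accept if $\mathsf{Compare}(i,c_i-S)$ accepts.
> 4. Apply Theorem 2.1(b) to $U$ with $a_0=1/(50b)$, independently $k$ times. Return the $k$ outputs, replacing any failure by the index $1$.

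**Theorem 4.2** (Multi-Gibbs sampling). *Algorithm 2 runs in worst-case time $\widetilde O(\beta(\sqrt{Nk}+k))$. The joint distribution of its outputs is within total variation distance $\delta$ of $k$ independent samples from $G(u)$.*

Both statements are proved in Appendix B, which also specifies the finite precision used in Step 3.

## 5. Discussion

The learning rule needs only classical samples, and the proof takes advantage of this. Algorithm 2 leaves the index entangled with its work registers, so it does not prepare the clean state $\sum_i\sqrt{G(u)_i}\,|i\rangle$ that QSVT can provide. In exchange, estimates never have to be consistent or erased. The $\widetilde O(\beta^3)$ classical computation of QSVT circuits accounted for in [BGJ+23, GJLW23] also disappears.

The exponents in Corollary 1.2 are those of [GJLW23]. The lower bound $\Omega\big(\sqrt{\max(m,n)\min(m,n,1/\varepsilon)}\big)$ of [SJLM26] leaves open whether the dependence on $\varepsilon$ can be improved.

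## A. Regret Bound and Time Complexity

### A.1. Exact Samples

We treat both players at once in $\mathbb R^m\times\mathbb R^n$. Put
$$\mathbf M=\begin{pmatrix}0&-\mathbf A\\ \mathbf A^\top&0\end{pmatrix},\qquad g_t=\mathbf M\begin{pmatrix}x_t\\y_t\end{pmatrix},\qquad w_t=\frac18\Big(\sum_{s<t}g_s+g_{t-1}\Big).$$
Then $g_0=w_1=0$ and $\|g_t\|_\infty\le1$. Let $p_t\in\Delta_m\times\Delta_n$ be obtained by applying $G$ to each of the two parts of $w_t$. These are the distributions sampled in round $t$. Let $\sigma=\max_{t\in[T]}\|g_t-\mathbf Mp_t\|_\infty$.

**Lemma A.1.** *For every outcome of the sampling,*
$$\mathrm{Reg}(T)\le8\log(mn)+5+T\sigma^2+\sum_{t=1}^T\langle p_t,g_t\rangle .$$

*Proof.* Let $\Phi(w)=\log\sum_{i\le m}e^{w_i}+\log\sum_{i>m}e^{w_i}$. Put $d_t=\|p_{t+1}-p_t\|_1$ for $t\ge1$, and $d_0=1$. With $\mathrm{KL}$ summed over the two parts, the definition of $G$ gives
$$\Phi(w_{t+1})-\Phi(w_t)=\langle p_{t+1},w_{t+1}-w_t\rangle-\mathrm{KL}(p_{t+1}\|p_t).$$
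Pinsker's inequality on each part shows that the divergence is at least $d_t^2/4$. Hence
$$8\Phi(w_{t+1})-8\Phi(w_t)\le\langle p_{t+1},2g_t-g_{t-1}\rangle-2d_t^2. \tag{2}$$
The inner product in (2) equals
$$\langle p_t,g_t\rangle+\big(\langle p_{t+1},g_t\rangle-\langle p_t,g_{t-1}\rangle\big)+\langle p_{t+1}-p_t,\;g_t-g_{t-1}\rangle .$$
Summed over $t\in[T]$, the middle term telescopes to $\langle p_{T+1},g_T\rangle\le2$.

The entries of $\mathbf M$ lie in $[-1,1]$, so $\|g_t-g_{t-1}\|_\infty\le d_{t-1}+2\sigma$. For $t=1$ this holds because $d_0=1$. The last term is therefore at most
$$d_t(d_{t-1}+2\sigma)\le\tfrac32d_t^2+\tfrac12d_{t-1}^2+\sigma^2 .$$
These bounds sum to at most $2\sum_{t=1}^Td_t^2+\frac12+T\sigma^2$. When we sum (2), the terms $d_t^2$ cancel. Since $\Phi(w_1)=\log(mn)$, we get
$$8\Phi(w_{T+1})\le8\log(mn)+\tfrac52+T\sigma^2+\sum_{t=1}^T\langle p_t,g_t\rangle .$$
By (1), $\mathrm{Reg}(T)$ is the sum of the maxima of the two parts of $\sum_tg_t=8w_{T+1}-g_T$. It is thus at most $8\Phi(w_{T+1})+2$. ∎

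*Proof of Theorem 3.1.* Given the earlier rounds, each coordinate of $g_t$ is an average of $k$ independent variables in $[-1,1]$, and $g_t$ has mean $\mathbf Mp_t$. Azuma–Hoeffding and a union bound give
$$\Pr[T\sigma^2>2r]\le2T(m+n)e^{-rk/T}.$$

Given the earlier rounds, $\langle p_t,g_t\rangle$ is a sum of $2k$ independent terms $\langle p_t,\mathbf Me_v\rangle/k$, one for each sampled action $v$. Each term lies in $[-1/k,1/k]$, because $\mathbf Me_v$ is supported on a single part. Their means add up to $\langle p_t,\mathbf Mp_t\rangle$, which is $0$ by skew-symmetry. So $\sum_t\langle p_t,g_t\rangle$ is a sum of $2kT$ martingale differences, each confined to an interval of length $2/k$. Azuma–Hoeffding gives
$$\Pr\Big[\sum_t\langle p_t,g_t\rangle>4\sqrt r\Big]\le e^{-4rk/T}\le e^{-rk/T}.$$
Outside these two events, Lemma A.1 yields the claimed bound. ∎

### A.2. Quantum Implementation

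*Proof of Theorem 1.1.* Run Algorithm 1 with $k=\lceil T\log(6T(m+n)/\delta)\rceil$. With exact samples, Theorem 3.1 for $r=1$ gives $\mathrm{Reg}(T)\le8\log(mn)+11$ except with probability $\delta/2$. It suffices to produce each of the $2T$ batches with total variation error $\delta/(4T)$, for every history. The actual and exact runs can then be coupled to agree except with probability $\delta/2$.

Suppose $T\le m+n$. The row player appends the opponent's samples to a list in QRAM, at cost $\widetilde O(k)$ per round. Round $1$ needs only uniform samples. In round $t\ge2$, let $j_1,\dots,j_{tk}$ be this list with its last batch read twice, and put
$$X_{i,\ell}=-\frac t8A_{i,j_\ell}.$$
The vector of row means of $X$ is exactly $-\frac18\mathbf A(\sum_{s<t}y_s+y_{t-1})$. Theorem 4.2, with $N=m$ and $\beta=T$, produces the batch in time
$$\widetilde O\big(T(\sqrt{mT}+T)\big)\le\widetilde O(T^{1.5}\sqrt{m+n}).$$
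The column player proceeds in the same way.

If $T>m+n$, the players store their score vectors explicitly and sample classically. A round reads $k$ rows and $k$ columns, so it takes time $\widetilde O(T(m+n))\le\widetilde O(T^{1.5}\sqrt{m+n})$. ∎

## B. Details and Proofs of Multi-Gibbs Sampling

### B.1. The Comparison Test

*Proof of Lemma 4.1.* Let $R=2\beta+D$, so that $X_{i,\ell}-\theta\in h\mathbb Z\cap[-R,R]$. We make a coin by an inequality test, as in [SLSB19]. Draw $\ell\in[L]$ and $\xi\in h\mathbb Z\cap[-R,R)$ uniformly, and accept if $\xi<X_{i,\ell}-\theta$. This trial takes time $\widetilde O(1)$ and accepts with probability exactly
$$a=\frac12+\frac{u_i-\theta}{2R}.$$

The numbers $\sqrt{1/2}$ and $\sqrt{1/2+1/(2R)}$ differ by at least $1/(4R)$. Let $\mathsf{Compare}$ apply Theorem 2.1(a) to the coin with $\gamma=1/(10R)$, and accept if the estimate exceeds their midpoint. This takes time $\widetilde O(R)=\widetilde O(\beta)$. The registers holding $i$ and $\theta$ act only as controls, so they may be in superposition.

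The distribution of the estimate depends only on $a$. The acceptance probability is therefore a function $F$ of $u_i-\theta\in[-R,R]$. The accuracy guarantee gives $F\le\eta$ on $[-R,0]$ and $F\ge1-\eta$ on $[1,R]$. Extend $F$ by $0$ below $-R$ and by $1$ above $R$. ∎

**Lemma B.1** (Random threshold). *Let $\kappa=\mathbb E[F(S)]$. Then $\kappa\ge1/3$, and every $d\in\{0,h,2h,\dots\}$ satisfies*
$$\big|\mathbb E[F(S-d)]-\kappa e^{-d}\big|\le\eta .$$

*Proof.* The event $S<d$ contributes between $0$ and $\eta$ to the expectation. The event $S\ge d$ has probability $e^{-d}$, and conditioned on it, $S-d$ is distributed as $S$. It therefore contributes exactly $\kappa e^{-d}$. Finally, $\kappa\ge(1-\eta)\Pr[S\ge1]=(1-\eta)/e\ge1/3$. ∎

**Lemma B.2** (Block maxima). *Step 2 of Algorithm 2 takes time $\widetilde O(k\beta\sqrt b)$ and is correct except with probability $2k\beta\eta$. It always returns values $c_B\in[1-\beta,1+\beta]$.*

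*Proof.* Fix a block $B$ and let $\mu=\max_{i\in B}u_i$. For an integer $\theta$, consider the trial that runs $\mathsf{Compare}(i,\theta)$ on a uniform $i\in B$. Its acceptance probability is at most $\eta\le1/(200b)$ if $\mu\le\theta$, and at least $(1-\eta)/b$ if $\mu\ge\theta+1$.

Apply Theorem 2.1(a) with $\gamma=1/(4\sqrt b)$, and answer "yes" if the estimate exceeds $1/(2\sqrt b)$. This takes time $\widetilde O(\beta\sqrt b)$. Except with probability $\eta$, "yes" implies $\mu>\theta$ and "no" implies $\mu<\theta+1$.

Start from $\theta_-=-\beta-1$ and $\theta_+=\beta$. Query the integer midpoint, and move $\theta_-$ to it on "yes" and $\theta_+$ to it on "no". This preserves $\theta_-<\mu<\theta_++1$. After at most $\lceil\log_2(2\beta+1)\rceil\le2\beta$ queries we have $\theta_+=\theta_-+1$, and we return $c_B=\theta_++1$. A union bound over all queries and blocks finishes the proof. ∎

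### B.2. Main Proof

*Proof of Theorem 4.2.* We first specify the draws in Step 3. To draw $i$, choose a block with probability proportional to $|B|e^{c_B}$ and then a uniform element of it. Replace $S$ by $\min(S,D)$, which differs from $S$ with probability at most $\eta/2$ and ensures $|c_i-S|\le\beta+D$.

Draw the block and the truncated $S$ by binary search in their cumulative distribution functions. The first is a table of at most $k$ numbers, computed and stored in QRAM once in time $\widetilde O(k)$. The second is given by $\Pr[S<s]=1-e^{-s}$. With $O(\log(kD/(h\eta)))$ bits of precision, a draw takes time $\widetilde O(1)$, and the pair $(i,S)$ is within total variation distance $\eta$ of its ideal distribution.

Thus $U$ takes time $\widetilde O(\beta)$, and Steps 2 and 4 each take time $\widetilde O(k\beta\sqrt b)$. Since $k\sqrt b\le\sqrt{Nk}+k$, the time bound follows.

Now fix any correct outcome of Step 2. Put $Z=\sum_ie^{u_i}$ and $W=\sum_ie^{c_i}$. Then
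$$W\le b\sum_Be^{c_B}\le e^2b\sum_B\max_{i\in B}e^{u_i}\le e^2bZ,$$
so $\rho:=\kappa Z/W$ is at least $1/(3e^2b)\ge1/(23b)$.

With ideal draws, Lemma B.1 for $d=c_i-u_i$ shows that the probability of accepting with output $i$ is within $\eta\,G(c)_i$ of
$$\frac{e^{c_i}}W\cdot\kappa e^{u_i-c_i}=\rho\,G(u)_i .$$
Let $\nu_i$ be this probability for the implemented trial. The finite-precision draws add at most $2\eta$ in $\ell_1$ norm, so
$$\|\nu-\rho\,G(u)\|_1\le3\eta .$$

The acceptance probability $a=\|\nu\|_1$ therefore satisfies $|a-\rho|\le3\eta$. As $\eta\le1/(200b)$, we have $a\ge1/(50b)$, so each amplification in Step 4 fails with probability at most $\eta$. A successful one samples from $\nu/a$, and
$$d_{\rm TV}\big(\nu/a,\,G(u)\big)\le\frac{|a-\rho|+\|\nu-\rho\,G(u)\|_1}{2\rho}\le\frac{3\eta}\rho\le69b\eta .$$

Given the outcome of Step 2, the $k$ runs are independent. Adding their errors to that of Lemma B.2, the joint output distribution differs from $G(u)^{\otimes k}$ by at most
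$$2k\beta\eta+k(69b+1)\eta\le72\,kb\beta\eta\le\delta$$
in total variation distance. ∎
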